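\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{\it Remark\/}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rn}{\widehat{r}_n}

\begin{document}
\begin{center}
{\LARGE Large Deviations in Functional Kernel Regression:\\[1mm] a Correction and an Elementary Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
The pointwise and uniform large deviations theorems of Cherfi (2009) for the functional Nadaraya-Watson estimator are false as stated. We give counterexamples and prove corrected theorems, for the same events and at the same speed. The upper bounds come from Markov's inequality and the lower bounds from H\"older's inequality. The proofs use no theorem of large deviations theory and no change of measure.}
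\vspace{4mm}\hrule

\section{Introduction}
Take independent copies $(X_i,Y_i)$, $i\geq1$, of a pair $(X,Y)$, where $X$ lies in a normed space $(\mathcal{X},\|\cdot\|)$ of any dimension and $Y$ is real and integrable. Write
\[
Y=r(X)+\varepsilon,\qquad r(X)=\E(Y|X).
\]
Given a kernel $K$ and bandwidths $h=h_n\to0$, the estimator of $r$ studied by \cite{FV} is
\begin{equation}\label{NW}
\rn(x)=\frac{\sum_{i=1}^nY_iK(\|X_i-x\|/h)}{\sum_{i=1}^nK(\|X_i-x\|/h)}.
\end{equation}
We look for the exponential rate of the probability that $\rn$ misses $r$ by more than $\lambda>0$, at one point or somewhere on a compact set.

For a real covariate this question goes back to \cite{L} and \cite{J}, who reduce it to the sign of a single sum. \cite{MPT} treat vectors by applying the G\"artner-Ellis theorem to the numerator and denominator together. For functional covariates, \cite{Ch} states a pointwise and a uniform theorem, relying on the theorem of \cite{PS}.

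Those two statements are false, so they cannot be proved as they stand. Their proof replaces $Y$ by $r(X)$ inside an exponential moment, and the resulting rates do not involve the noise. The rates are wrong already for Gaussian noise, and under the hypotheses of that paper the limits need not exist at all (Proposition \ref{prop}). Both the rate and the hypotheses must therefore change.

The closest earlier work is that of \cite{LO}. They have the correct limiting log-Laplace transform, and we claim no novelty for the form of the rate. They assume that $Y$ has a density and local exponential moments of all orders, and use the two-dimensional G\"artner-Ellis theorem and the contraction principle. (This also gives a joint principle for numerator and denominator, which we do not consider.) Their uniform theorem requires an estimate of the oscillation of the ratio (\ref{NW}), a net of mesh $o(nh\,e^{-An\phi(h)})$ for every $A>0$, where $n\phi(h)$ is the speed, and continuity of the rate, which they study separately.

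Here both theorems follow from one short lemma, proved in full. We keep Louani's reduction to one sum. Weak convergence takes the place of integration by parts, so nothing is assumed differentiable. In the uniform case a single sum dominates the sums attached to a whole small ball, and the same lemma applies to it. No oscillation estimate, minimax identity or continuity of the rate is then needed.

The tools are not new. Lower bounds from H\"older's inequality are of Paley-Zygmund type \citep[see][]{ZZ}, and \citet[Section 2.2]{JW} obtain sharp exponents by letting the H\"older exponent tend to $1$, as we do. Our truncation is the usual one in Cram\'er's theorem \citep[Section 2.2]{DZ}, and the domination on balls is one-sided bracketing.

\section{Results}
Fix $x\in\mathcal{X}$ and put $F_x(h)=P(\|X-x\|\leq h)$. Denote by $P_{x,h}$ and $\E_{x,h}$ probability and expectation given $\|X-x\|\leq h$. We use four conditions, in which limits are taken as $h\to0$.
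\begin{enumerate}
\item[(H.1)] $K$ is nonnegative and continuous on $[0,1]$, and zero elsewhere. We put $\kappa=\max K$.
\item[(H.2)] For some positive increasing function $\phi$ with $\phi(h)\to0$,
\[
\frac{F_x(h)}{\phi(h)}\to\ell(x)\in(0,\infty),\qquad
\frac{\phi(uh)}{\phi(h)}\to\zeta_0(u)\quad(0<u\leq1).
\]
We let $U$ be a $[0,1]$-valued variable with $P(U\leq u)=\zeta_0(u)$ at the continuity points of $\zeta_0$.
\item[(H.3)] Under $P_{x,h}$, $Y-r(x)$ converges in law to a real variable $\eta_x$, which we take independent of $U$.
\item[(H.4)] $\limsup\E_{x,h}\,e^{t\kappa Y}<\infty$ for every $t$ interior to the set $\{t\in\mathbb{R}:\E e^{tK(U)\eta_x}<\infty\}$.
\end{enumerate}

\begin{remark}\rm
Condition (H.2) is the small ball condition of \cite{Ch}; see also \cite{FMV}. Nonnegativity of $K$ is used tacitly in Cherfi's proof. The conditions that we add are (H.3) and (H.4).

Clearly (H.4) holds if $\limsup\E_{x,h}\,e^{t|Y|}<\infty$ for all $t$. Both conditions also hold, with $\eta_x$ distributed as $\varepsilon$ and \emph{no exponential moment assumption}, if $\varepsilon$ is independent of $X$, $r$ is continuous at $x$, and $K(U)$ has essential supremum $\kappa$. The last requirement is met when $\zeta_0(u)=u^\gamma$ with $\gamma>0$, or when $K$ is constant on $[0,1]$. To check (H.4) in this case, choose $\theta>1$ with $\E e^{\theta tK(U)\eta_x}<\infty$. The event $K(U)\geq\kappa/\theta$ has positive probability, and on it $e^{t\kappa\eta_x}\leq1+e^{\theta tK(U)\eta_x}$. Hence $\E e^{t\kappa\varepsilon}<\infty$, which suffices because $r$ is bounded near $x$.
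\end{remark}

For $\lambda>0$ set $W_x^\pm=K(U)(\pm\eta_x-\lambda)$ and
\begin{equation}\label{rate}
\Gamma_x^\pm(\lambda)=\ell(x)\inf_{t\geq0}\big\{\E e^{tW_x^\pm}-1\big\},\qquad
\Gamma_x(\lambda)=\max\{\Gamma_x^+(\lambda),\Gamma_x^-(\lambda)\}.
\end{equation}
Call $\lambda$ \emph{regular at $x$} if, for each sign, $P(W_x^\pm>0)>0$ or $P(W_x^\pm=0)=0$. When $K(U)>0$ almost surely, this excludes at most two values of $\lambda$: the essential suprema of $\eta_x$ and $-\eta_x$, and these only if they are atoms.

If the denominator of (\ref{NW}) vanishes at $x$, the estimator is undefined, and we count this outcome in each deviation event at $x$. The proofs show that the convention is immaterial when both $P(W_x^\pm>0)$ are positive.

\begin{theorem}\label{th1}
Suppose that {\rm(H.1)--(H.4)} hold, $n\phi(h)\to\infty$, and $\lambda>0$ is regular at $x$. Then
\begin{align*}
{\rm(a)}\quad&\lim_{n\to\infty}\frac1{n\phi(h)}\log P\big(\rn(x)-r(x)>\lambda\big)=\Gamma_x^+(\lambda),\\
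{\rm(b)}\quad&\lim_{n\to\infty}\frac1{n\phi(h)}\log P\big(\rn(x)-r(x)<-\lambda\big)=\Gamma_x^-(\lambda),\\
{\rm(c)}\quad&\lim_{n\to\infty}\frac1{n\phi(h)}\log P\big(|\rn(x)-r(x)|>\lambda\big)=\Gamma_x(\lambda).
\end{align*}
\end{theorem}
The excluded case $\ell(x)=0$ is trivial. The ball of radius $h$ is then empty with probability $e^{-o(n\phi(h))}$, so the three limits are $0$.

Now let $\cC\subset\mathcal{X}$ be compact, and let $\tau(\xi)$ be the least number of balls of radius $\xi$, centered in $\cC$, that cover it. The uniform theorem uses two more conditions.
\begin{enumerate}
\item[(H.5)] $r$ is continuous on $\cC$. For every $x\in\cC$, (H.2)--(H.4) hold, with the same $\phi$, when $F_x,P_{x,h},\E_{x,h}$ are replaced by $F_z,P_{z,h},\E_{z,h}$ and the limits are taken as $(z,h)\to(x,0)$, $z\in\cC$.
\item[(H.6)] There are radii $\xi=\xi_n=o(h)$ such that $\phi(h\pm\xi)/\phi(h)\to1$ and $\log\tau(\xi)=o(n\phi(h))$.
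\end{enumerate}
Put $g(\lambda)=\sup_{x\in\cC}\Gamma_x(\lambda)$. Probabilities involving all points of $\cC$ may be read as outer probabilities.

\begin{theorem}\label{th2}
Suppose that {\rm(H.1), (H.5)} and {\rm(H.6)} hold, $n\phi(h)\to\infty$, and $\lambda>0$ is regular at every point of $\cC$. Then
\begin{equation}\label{unif}
\lim_{n\to\infty}\frac1{n\phi(h)}\log P\Big(\sup_{x\in\cC}|\rn(x)-r(x)|>\lambda\Big)=g(\lambda).
\end{equation}
\end{theorem}

\begin{remark}\rm
(i) Condition (H.6) is an entropy condition, in the spirit of \cite{FLTV}. Suppose that $\tau(\xi)=O(\xi^{-\alpha})$, as in \cite{Ch}, and that $\phi(h)$ is $h^\gamma$ or $\exp(-h^{-\gamma})$. Then (H.6) holds with $\xi=h^{\gamma+2}$ as soon as $n\phi(h)/\log(1/h)\to\infty$.

(ii) The upper bound in (\ref{unif}) does not use regularity. If $K(U)>0$ almost surely, Theorem \ref{th1}(c), applied for each $x$ at regular values just above $\lambda$, gives the lower bound $g(\lambda+)$ for every $\lambda$. Thus (\ref{unif}) then also holds wherever the nonincreasing function $g$ is right continuous.
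\end{remark}

We finally compare with \cite{Ch}. That paper assumes (H.2), $n\phi(h)\to\infty$, smoothness conditions on $K$ and $r$, and polynomial covering numbers. It asserts (a)--(c) and (\ref{unif}) for all $\lambda>0$, with $\Gamma_x^\pm(\lambda)$ replaced by $\ell(x)\inf_{t>0}I(\pm t)$, where
\[
I(t)=t\lambda\int_0^1K'(u)e^{-t\lambda K(u)}\zeta_0(u)\,{\rm d}u=\E e^{-t\lambda K(U)}-e^{-t\lambda K(1)}.
\]
The second expression follows by integration by parts. It shows that the value asserted in (a) is the one given by (\ref{rate}) when $\eta_x=0$ and $K(1)=0$.

\begin{proposition}\label{prop}
Let $X$ be uniform on $[-1,1]$, $r\equiv0$, $x=0$ and $\cC=[-\frac12,\frac12]$. Each of the following occurs for some noise, kernel and bandwidth satisfying the hypotheses of \cite{Ch}.
\begin{enumerate}
\item[\rm(i)] The four limits exist, and none has the value asserted there.
\item[\rm(ii)] {\rm(H.3)} fails, and the limit in {\rm(a)} does not exist.
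\item[\rm(iii)] The hypotheses of Theorem \ref{th1} hold except {\rm(H.4)}, and {\rm(a)} fails.
\item[\rm(iv)] The hypotheses of Theorem \ref{th1} hold except regularity, and {\rm(a)} fails.
\item[\rm(v)] The hypotheses of Theorem \ref{th2} hold except {\rm(H.6)}, and {\rm(\ref{unif})} fails.
\end{enumerate}
\end{proposition}

\section{Proofs}
\subsection{Proof of Theorem \ref{th1}}
We begin with a lemma on sums of variables that are rarely nonzero. It applies equally along a subsequence.

\begin{lemma}\label{lem}
Let $V_n$ be a real variable vanishing outside an event $A_n$, where $p_n=P(A_n)\to0$ and $np_n\to\infty$. Suppose that, given $A_n$, $V_n$ converges in law to $W$. Let $Z_n$ be a sum of $n$ independent copies of $V_n$, and put $\Lambda(t)=\E e^{tW}-1$ and $t_0=\sup\{t\geq0:\Lambda(t)<\infty\}$.
\begin{enumerate}
\item[\rm(i)] If $\limsup_n\E(e^{tV_n}|A_n)<\infty$ for all $0<t<t_0$, then
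\[
\limsup_{n\to\infty}\frac1{np_n}\log P(Z_n\geq0)\leq\inf_{t\geq0}\Lambda(t).
\]
\item[\rm(ii)] If $P(W>0)>0$, then
\[
L:=\liminf_{n\to\infty}\frac1{np_n}\log P(Z_n>0)\geq\inf_{t\geq0}\Lambda(t).
\]
\end{enumerate}
\end{lemma}

\noindent{\it Proof.} Whenever the variables $e^{tV_n}$, given $A_n$, are uniformly integrable for large $n$,
\begin{equation}\label{mgf}
\E e^{tZ_n}=\big\{1+p_n\E(e^{tV_n}-1|A_n)\big\}^n=\exp\big\{np_n(\Lambda(t)+o(1))\big\}.
\end{equation}

(i) For $0<t<t_0$, the moment bound at a larger exponent gives uniform integrability. Since $P(Z_n\geq0)\leq\E e^{tZ_n}$, the upper limit is at most $\Lambda(t)$. This bound is trivial for $t=0$ and for $t>t_0$. It extends to $t=t_0<\infty$ because, by convexity, $\Lambda(\theta t_0)\leq\theta\Lambda(t_0)$ for $0<\theta<1$.

(ii) Suppose first that the $V_n$ are bounded above by a constant, so that (\ref{mgf}) holds for all $t\geq0$. The function $\Lambda$ is continuous and strictly convex on $[0,\infty)$, is differentiable on $(0,\infty)$, and tends to infinity. Let $s\geq0$ be its minimizer, and take $s<t<u$. As $e^{tz}\leq e^{sz}$ for $z\leq0$, H\"older's inequality gives
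\begin{equation}\label{holder}
\E e^{tZ_n}-\E e^{sZ_n}\leq\E\big(e^{tZ_n}{\bf1}_{\{Z_n>0\}}\big)\leq\big(\E e^{uZ_n}\big)^{t/u}P(Z_n>0)^{1-t/u}.
\end{equation}
Because $\Lambda(t)>\Lambda(s)$, the term $\E e^{sZ_n}$ is negligible beside $\E e^{tZ_n}$. Taking logarithms and using (\ref{mgf}),
\[
L\geq\frac{u\Lambda(t)-t\Lambda(u)}{u-t}=\Lambda(t)-t\,\frac{\Lambda(u)-\Lambda(t)}{u-t}.
\]
Let $t\downarrow s$ and then $u\downarrow s$. Since $s=0$ or $\Lambda'(s)=0$, we obtain $L\geq\Lambda(s)$.

In general, apply this to $\min(V_n,M)\leq V_n$ for $M=1,2,\ldots$ We get numbers $s_M\geq0$ with
\[
0\geq L\geq\E e^{s_M\min(W,M)}-1.
\]
They are bounded, because $\E e^{s\min(W,1)}\to\infty$ as $s\to\infty$. Along a subsequence $s_M\to s$, and Fatou's lemma gives $L\geq\Lambda(s)$. \hfill$\square$

\medskip
\noindent(a) Put $D=\|X-x\|$. For $0<u\leq1$ and $y$ not an atom of $\eta_x$, (H.2) and (H.3) give
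\begin{equation}\label{joint}
\begin{split}
P_{x,h}\big(D\leq uh,\ Y-r(x)\leq y\big)&=\frac{F_x(uh)}{F_x(h)}\,P_{x,uh}\big(Y-r(x)\leq y\big)\\
&\to\zeta_0(u)P(\eta_x\leq y).
\end{split}
\end{equation}
So, under $P_{x,h}$, the pair $(D/h,Y-r(x))$ converges in law to $(U,\eta_x)$. Take
\[
A_n=\{D\leq h\},\qquad V_n=(Y-r(x)-\lambda)K(D/h).
\]
Then $p_n\sim\ell(x)\phi(h)$ and, by (H.1), $V_n$ given $A_n$ converges in law to $W_x^+$. The moment bound of Lemma \ref{lem}(i) follows from (H.4), since $e^{tV_n}\leq1+e^{t\kappa(Y-r(x))}$ for $t>0$ and $W_x^+-K(U)\eta_x$ is bounded. With $Z_n$ the sum of the copies of $V_n$ over the sample,
\begin{equation}\label{sandwich}
\{Z_n>0\}\subset\{\rn(x)-r(x)>\lambda\}\subset\{Z_n\geq0\}.
\end{equation}
The lemma gives the upper bound in (a), and also the lower bound if $P(W_x^+>0)>0$. Otherwise regularity forces $W_x^+<0$ almost surely, so $\Gamma_x^+(\lambda)=-\ell(x)$. The lower bound then holds because the denominator vanishes with probability at least $(1-p_n)^n$.

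\medskip
\noindent(b) Apply (a) to $-Y$.

\medskip
\noindent(c) The probability lies between the larger of those in (a) and (b) and twice that number. \hfill$\square$

\subsection{Proof of Theorem \ref{th2}}
The lower bound follows from Theorem \ref{th1}(c), applied at each $x\in\cC$.

For the upper bound, cover $\cC$ by $\tau(\xi)$ balls of radius $\xi$ centered in $\cC$. The event in (\ref{unif}) is contained in the union, over these balls $B$ and the two signs, of the events
\[
\Big\{\sum_{i=1}^n\big(\pm(Y_i-r(z))-\lambda\big)K(\|X_i-z\|/h)\geq0\ \text{ for some }z\in B\cap\cC\Big\}.
\]
Let $q_n$ be the largest of their $2\tau(\xi)$ probabilities, attained for a ball $B_n$ with center $z_n$. By (H.6) it suffices to show that $\limsup(n\phi(h))^{-1}\log q_n\leq g(\lambda)$. Pass to a subsequence along which this upper limit is a limit, $z_n$ tends to some $x\in\cC$, and the sign is constant. Replacing $Y$ by $-Y$ if necessary, we take the sign to be $+$.

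Put $D=\|X-z_n\|$ and $\delta_n=\sup_{z\in B_n\cap\cC}|r(z)-r(x)|$, so that $\delta_n\to0$. Define
\[
A_n=\{D\leq h+\xi\},\qquad
V_n=\sup_{v\geq0,\ |v-D|\leq\xi}(Y-r(x)-\lambda+\delta_n)K(v/h).
\]
(As $K$ is left continuous on $(0,\infty)$, the supremum reduces to a countable one.) The variable $V_n$ vanishes outside $A_n$. By the triangle inequality it dominates $(Y-r(z)-\lambda)K(\|X-z\|/h)$ for every $z\in B_n\cap\cC$. Hence $q_n\leq P(Z_n\geq0)$, where $Z_n$ is again the sum over the sample.

We check the hypotheses of Lemma \ref{lem}(i). By (H.5) and (H.6), $F_{z_n}(h\pm\xi)\sim\ell(x)\phi(h)$. Thus
\[
p_n\sim\ell(x)\phi(h),\qquad P(D\leq h-\xi\,|A_n)\to1.
\]
By (H.5), the computation (\ref{joint}) holds with the balls centered at $z_n$. So $(D/h,Y-r(x))$ converges in law to $(U,\eta_x)$ given $D\leq h$, and therefore also given $A_n$. On $\{D\leq h-\xi\}$, every $v/h$ in the supremum lies in $[0,1]$, within $\xi/h\to0$ of $D/h$. Since $K$ is uniformly continuous on $[0,1]$, $V_n$ given $A_n$ converges in law to $W_x^+$. Finally $e^{tV_n}\leq1+e^{t\kappa(Y-r(x))}$ for $t>0$ once $\delta_n\leq\lambda$, so (H.5) supplies the moment bound. The lemma yields
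\[
\limsup_{n\to\infty}\frac1{n\phi(h)}\log q_n\leq\Gamma_x^+(\lambda)\leq g(\lambda),
\]
as required. \hfill$\square$

\subsection{Proof of Proposition \ref{prop}}
Here $\phi(h)=h$, $\ell=1$ on $(-1,1)$, and $U$ is uniform. Let $G$ be standard normal and independent of $X$. Unless stated otherwise, $K=1$ on $[0,1]$ and $h=n^{-1/2}$. In every example $r$ is constant, $K$ is smooth on $[0,1]$, $nh\to\infty$, and the noise is conditionally centered with bounded variance. So the hypotheses of \cite{Ch} hold.

\medskip
\noindent(i) Take $\varepsilon=G$ and $K(u)=(1-u)^2$. Then $I(t)=\int_0^1(e^{-t\lambda K(u)}-1)\,{\rm d}u$, so the asserted values are $-1$ in (a), and $0$ in (b), (c) and (\ref{unif}). By Theorems \ref{th1} and \ref{th2}, all four limits equal
\[
\inf_{t\geq0}\int_0^1\big(e^{t^2K(u)^2/2-t\lambda K(u)}-1\big)\,{\rm d}u.
\]
This is negative, as $t=\lambda$ shows. It exceeds $-1$, since the exponent is at least $-\lambda^2/2$.

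\medskip
\noindent(ii) Take $\varepsilon=\sigma(|X|)G$, with $\sigma(v)=2+\sin\sqrt{\log(1/v)}$. Under $P_{0,h}$, $|X|$ is distributed as $hU$, and $\sigma(hU)-\sigma(h)\to0$ almost surely. Every $c\in[1,3]$ is the limit of a subsequence of $\sigma(h_n)$. Along it, $Y$ converges in law under $P_{0,h}$ to $cG$, and its exponential moments are bounded. Lemma \ref{lem} and (\ref{sandwich}) give the subsequential limit $e^{-\lambda^2/(2c^2)}-1$ in (a), which depends on $c$.

\medskip
\noindent(iii) Given $X$, let $\varepsilon$ follow Student's law with three degrees of freedom with probability $|X|$, and the standard normal law otherwise. Then $\eta_0$ is standard normal and $\Gamma_0^+(\lambda)<0$. By symmetry, the observations $i\geq2$ contribute a nonnegative amount to the numerator of (\ref{NW}) with probability at least $1/2$. Hence, for some $c>0$,
\[
P(\rn(0)>\lambda)\geq\tfrac12P(|X_1|\leq h,\ Y_1>n\lambda)\geq ch^2n^{-3},
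\]
and the limit in (a) is $0$.

\medskip
\noindent(iv) Let $\varepsilon$ be a fair random sign independent of $X$, and $\lambda=1$. Then $\Gamma_0^+(1)=-1/2$. But the event in (a) occurs exactly when no $X_i$ lies in $[-h,h]$, so the limit is $-1$.

\medskip
\noindent(v) Take $\varepsilon=G$ and $nh=\frac12\log n$, so that $g(\lambda)=e^{-\lambda^2/2}-1<0$. Choose $\lfloor1/(3h)\rfloor$ disjoint intervals $[z-h,z+h]$ with $z\in\cC$. Let $N$ count those that contain exactly one $X_i$, the corresponding $Y_i$ being larger than $\lambda$. With $c=P(G>\lambda)$, a given interval is counted with probability $q=cnh(1-h)^{n-1}$, and two given intervals with probability
\[
c^2n(n-1)h^2(1-2h)^{n-2}\leq q^2(1-h)^{-2}.
\]
Thus $\E N\sim c\sqrt n/3\to\infty$ and $\E N^2\sim(\E N)^2$, whence $P(N>0)\to1$. On $\{N>0\}$ we have $\rn(z)>\lambda$ for some $z\in\cC$, so the limit in (\ref{unif}) is $0$. \hfill$\square$

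\end{document}
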